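\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ccone}{\mathbf{cvxcone}}
\DeclareMathOperator{\conv}{\mathbf{conv}}
\DeclareMathOperator{\Span}{\mathbf{span}}
\DeclareMathOperator{\rank}{\mathbf{rank}}
\DeclareMathOperator{\lin}{\mathbf{lin}}
\DeclareMathOperator{\im}{\mathbf{im}}
\DeclareMathOperator{\inter}{\mathbf{int}}

\title{\bfseries A fundamental lemma for conical behaviors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
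\noindent
The paper determines when non-negative combinations of the columns of a Hankel matrix generate the length-$L$ behavior of a linear system whose inputs lie in a polyhedral cone. For positive systems, the known criterion involves a non-negative rank and the unmeasured state. We give a criterion for arbitrary polyhedral input cones which, for reachable systems, is one linear program in the input-output data. We then prove that, for minimal systems, conical persistence of excitation of some finite order guarantees the representation if and only if there is no positive real pole. If the nonzero modes can be driven by two-sided inputs, the optimal order is exactly $L+\delta$, where $\delta$ is the least degree of an annihilating polynomial with non-negative coefficients. Otherwise it is $2L+O(1)$, with explicit lower and upper bounds that are both attained. We also find the least number of experiments that can yield the representation. These results settle a question left open for positive systems, and are complemented by a convex counterpart.
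\end{abstract}

\section{Introduction}

Data-driven representations of linear time-invariant (LTI) systems rest on two results. The first is a test: a rank condition on measured data decides whether a Hankel matrix spans the finite-horizon behavior~\cite{MD}. The second is a design rule, known as the fundamental lemma: for a controllable system of order $n$, the Hankel matrix of depth $L$ spans the behavior whenever the input is persistently exciting of order $L+n$~\cite{WRMD}.

Many systems have inputs that act in one direction only, such as doses, inflows, or releases of animals. Their behaviors are cones, and it is natural to represent them by \emph{non-negative} combinations of measured trajectories. Padoan, D\"orfler, and Lygeros~\cite[Theorem~2]{PDL} characterized when this is possible for a positive system. Their criterion has two parts: the Hankel matrix must have a prescribed non-negative rank, and an input-state data matrix must have a monomial submatrix. The non-negative rank is NP-hard to compute in general~\cite{Vav}, and the state is usually not measured. They also suggested, on the basis of preliminary results, that reachability together with a monomial condition on the input guarantees the condition on the state.

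The aim of this paper is to provide both a test and a design rule for conical behaviors, and to identify the systems for which no such rule exists.

\medskip\noindent\textbf{Contributions}:
(i) We extend \cite[Theorem~2]{PDL} to arbitrary polyhedral input cones, invariant state cones, and unobservable systems. No non-negative rank appears, and for reachable systems the criterion is a linear program that uses neither the state nor the order (Theorem~\ref{thm:test}).
(ii) We prove that a conical fundamental lemma holds exactly for the minimal systems without positive real poles. We find the optimal order of excitation in one regime, and bound it sharply from both sides in the remaining one (Theorem~\ref{thm:main}).
(iii) We compute the least number of trajectories needed for a conical representation (Theorem~\ref{thm:number}). For reachable positive systems, it follows that the rule suggested in~\cite{PDL} is valid only for finite impulse responses, and that no single trajectory works if two inputs have infinite impulse responses (Corollary~\ref{cor:positive}). An exact conical representation can still be computed from classically exciting data (Corollary~\ref{cor:signed}).
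(iv) We give the corresponding test and design rule for convex hulls (Theorem~\ref{thm:convex}).

\medskip\noindent\textbf{Related work}:
The closest work is~\cite{PDL}. In the linear case, $n$ can be replaced by the degree of the minimal polynomial~\cite{Yu}, and a converse of the fundamental lemma is proved in~\cite{SWC}. Affine and measure-theoretic versions are given in~\cite{PEM} and~\cite{Pre}; neither restricts the signs of the coefficients. Reachability of conically constrained systems is tested from state data in~\cite{EC}, and data-driven control of positive systems is studied in~\cite{MDSS}.
Several of our tools are known. Filtering data by an annihilating polynomial is a standard route to the fundamental lemma; see, e.g.,~\cite{Ber}. Invariance of a finitely generated set is classically certified by a non-negative matrix~\cite{Bla}. Multiples with non-negative coefficients go back to Poincar\'e; see~\cite{MS,KK}. Reachability with positive controls is studied in~\cite{EM,BF}.

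\medskip\noindent\textbf{Paper organization}:
Section~\ref{sec:systems} introduces the model class. Section~\ref{sec:results} contains the main results, Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes. All proofs are collected in the appendix.

\medskip\noindent\textbf{Notation}:
We write $\conv$ and $\ccone$ for the convex and the convex conical hull of a set, or of the columns of a matrix, with $\ccone\emptyset=\{0\}$. A convex cone $K$ is \emph{polyhedral} if it is finitely generated. Its lineality space is $\lin K=K\cap(-K)$, and $K$ is \emph{pointed} if $\lin K=\{0\}$. A square non-negative matrix is \emph{monomial} if it has exactly one nonzero entry in each row and each column. The symbols $\inter$, $e_i$, $\one$, and $\rank_+$ stand for the interior, the $i$-th unit vector, the vector of ones, and the non-negative rank. The shift is $(\sigma w)(t)=w(t+1)$.

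\section{Conically constrained behaviors}\label{sec:systems}

\subsection{Conically constrained systems}

\begin{definition}
A \emph{conically constrained system} is given by
\begin{equation}\label{eq:sys}
\sigma x=Ax+Bu,\qquad y=Cx+Du,\qquad u(t)\in U,\quad x(0)\in X,
\end{equation}
where $U=\ccone V\subseteq\R^m$ for a known matrix $V$ without zero columns, and $X\subseteq\R^n$, $n\ge1$, is a convex cone with $0\in X$ and $AX+BU\subseteq X$. The set of its trajectories $w=(u,y)$ of length $L$ is denoted by $\B_L$.
\end{definition}

Let $\mathsf O_k$ be the matrix with block rows $C,CA,\dots,CA^{k-1}$. The \emph{lag} $\ell\le n$ is the least $k\ge1$ with $\ker\mathsf O_k=\ker\mathsf O_{k+1}$. The \emph{reachable cone} is
\[
R=\bigcup_{k\ge1}R_k,\qquad R_k=BU+ABU+\dots+A^{k-1}BU ,
\]
and the system is \emph{reachable} if $X=R$. More generally, a set $X_0\subseteq X$ is a \emph{seed} if
\[
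X=R+\ccone\{A^kx: x\in X_0,\ k\ge0\}.
\]
Any set of generators of $X$ is a seed, and the empty set is a seed exactly for reachable systems.

A reachable system is \emph{minimal} if $\inter U\neq\emptyset$, $(A,B)$ is controllable, and $(A,C)$ is observable. Every reachable system can be made minimal without changing its behavior: restrict the input to $\Span U$ and the state to $\Span R$, and factor out the unobservable subspace. We disregard the static case, in which no state remains.

\subsection{Examples}

\emph{Linear systems} correspond to $U=\R^m$ and $X=\R^n$. \emph{Positive systems} correspond to non-negative $A,B,C,D$ with $U=\R^m_+$ and $X=\R^n_+$; this is the setting of~\cite[Theorem~2]{PDL}. Systems with \emph{one-sided actuators} have arbitrary matrices, $U=\R_+^{m_1}\times\R^{m_2}$, and $X=R$.

\subsection{Properties}

Let $w_d=(u_d,y_d)$ be a trajectory of~\eqref{eq:sys} of length $T\ge L$, with state $x_d$. The Hankel matrix $H_L(w_d)$ has columns $(w_d(t),\dots,w_d(t+L-1))$, $0\le t\le T-L$. We call $w_d$ \emph{informative} if
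\[
\B_L=\ccone H_L(w_d).
\]
The \emph{window} of the trajectory at time $t$ is
\[
z(t)=\big((u_d(t),\dots,u_d(t+L-1)),\,x_d(t)\big),
\]
and $Z$ is the matrix with columns $z(0),\dots,z(T-L)$. Let $M_L$ be the linear map sending an input sequence of length $L$ and an initial state to the resulting trajectory. Then
\begin{equation}\label{eq:factor}
\B_L=M_L(U^L\times X),\qquad H_L(w_d)=M_LZ .
\end{equation}

\begin{lemma}[Windows]\label{lem:windows}
Let $(A,C)$ be observable and $L\ge\ell$. Then $w_d$ is informative if and only if $\ccone Z=U^L\times X$. For a positive system, this holds if and only if $Z$ has a monomial submatrix of order $mL+n$, and in that case $\rank_+H_L(w_d)=mL+n$.
\end{lemma}

The second statement recovers \cite[Theorem~2]{PDL} and shows that its rank condition is redundant. The real difficulty is the condition on the state.

Two integers will govern excitation. Let $\delta$ be the least degree of a nonzero polynomial $f$ with non-negative coefficients such that $f(A)=0$. Let $\bar\delta$ be the least such degree when, in addition, no coefficient between the lowest and the highest term of $f$ vanishes. We set both to $\infty$ if no such polynomial exists. Let $\mu$ be the minimal polynomial of $A$.

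\begin{lemma}[Non-negative annihilators]\label{lem:poly}
The following statements hold.
\begin{itemize}
\item[(i)] $\delta<\infty$ if and only if $A$ has no eigenvalue in $(0,\infty)$. In that case $\deg\mu\le\delta\le\bar\delta\le2\delta-1$, and $\delta\ge\pi/\theta$ for every nonzero eigenvalue with argument $\theta\in(0,\pi]$.
\item[(ii)] Let $0\le k<\delta$. For each $x$ outside a finite union of proper subspaces, there is $\xi$ with $\xi^\tr A^jx>0$ for $0\le j\le k$.
\item[(iii)] If $\bar\delta<\infty$, then $\ccone\{x,Ax,\dots,A^{\bar\delta}x\}$ contains $\pm A^kx$ for all $x\in\R^n$ and $k\ge\bar\delta$.
\end{itemize}
\end{lemma}

The next lemma is a version of the controllability criterion of~\cite{EM}.

\begin{lemma}[Steering]\label{lem:steer}
Let $(A,B)$ be controllable, let $A$ have no eigenvalue in $[0,\infty)$, and let $\inter U\neq\emptyset$. Then any state can be driven to any state by a nonempty input sequence with values in $\inter U$.
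\end{lemma}

\section{From time series to conical and convex representations}\label{sec:results}

\subsection{Testing informativity with input-output data}

Write $H=H_L(w_d)$. Let $H_-$ and $H_+$ consist of the first and the last $L-1$ block rows of $H$, and let $H_u$ consist of the input rows of its last block row. Consider the linear equation
\begin{equation}\label{eq:LP}
\begin{bmatrix}H_-\\H_u\end{bmatrix}
\begin{bmatrix}P&Q\end{bmatrix}
=\begin{bmatrix}H_+&0\\0&V\end{bmatrix}
\end{equation}
in the unknown matrices $P$ and $Q$.

\begin{theorem}[Informativity]\label{thm:test}
Let $w_d$ be a trajectory of a conically constrained system with seed $X_0$, and let $\ell<L\le T$. Then $w_d$ is informative if and only if \eqref{eq:LP} has an entrywise non-negative solution and $\ccone H$ contains the free response $M_L(0,x)$ of each $x\in X_0$.

In particular, a trajectory of a reachable system is informative if and only if \eqref{eq:LP} has a non-negative solution.
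\end{theorem}

For reachable systems and rational data, informativity is thus decidable in polynomial time, given only $V$ and an upper bound on the lag.

\begin{remark}[The condition on the seed is unavoidable]
Let $A=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$ and $D=0$. The choices $(B,C)=(e_1,\one^\tr)$ and $(B,C)=(\one,e_2^\tr)$ give observable positive systems with the same impulse response. Apply to both, from rest, a unit impulse preceded by $L-1$ zeros and followed by $L+1$ zeros. By Lemma~\ref{lem:windows}, the common trajectory is informative for the first system, whose free responses satisfy $y(0)\ge y(1)$. It is therefore not informative for the second, which has the free response $y=(0,1,0,\dots)$. Without reachability, no test based on $w_d$ alone exists, even if $n$ is known.
\end{remark}

Equation~\eqref{eq:LP} remains useful when it has only signed solutions.

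\begin{corollary}\label{cor:signed}
Let the system be reachable, with $R=R_\kappa$, and let $L>\ell$. Every real solution of~\eqref{eq:LP} satisfies
\[
\B_L=\ccone\big(H\begin{bmatrix}Q&PQ&\cdots&P^{L+\kappa-1}Q\end{bmatrix}\big).
\]
For a reachable positive system one may take $\kappa=n$, and a real solution exists whenever $H_{L+n}(u_d)$ has full row rank.
\end{corollary}

These generators are shifts of the impulse response, computed from data in the spirit of~\cite{MWRD}.

\subsection{Conical persistence of excitation}

We next ask when the input alone ensures that the raw data are informative.

\begin{definition}
The input $u_d$ is \emph{conically exciting of order $N$} if $\ccone H_N(u_d)=U^N$. The \emph{optimal order} $N_L$ of a system is the least $N\ge L$ such that every trajectory whose input is conically exciting of order $N$ is informative. If there is no such $N$, then $N_L=\infty$.
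\end{definition}

Excitation of order $N+1$ implies excitation of order $N$. For $U=\R^m_+$, the definition asks that $H_N(u_d)$ have a monomial submatrix of order $mN$. For $U=\R^m$, it asks that the columns of $H_N(u_d)$ positively span $\R^{mN}$. Let
\[
R^0=\sum_{k\ge0}A^kB\lin U
\]
be the subspace of states reachable with two-sided inputs. The following is our main result.

\begin{theorem}[Conical fundamental lemma]\label{thm:main}
Consider a minimal conically constrained system and let $L\ge\ell$. Then $N_L<\infty$ if and only if $A$ has no eigenvalue in $(0,\infty)$. More precisely:
\begin{itemize}
\item[(i)] $N_L\ge L+\delta$.
\item[(ii)] If $\im A^n\subseteq R^0$, then $N_L=L+\delta$.
\item[(iii)] If $\im A^n\not\subseteq R^0$, then $2L+1\le N_L\le2(L+\bar\delta)+1$.
\end{itemize}
Both bounds in (iii) are attained for infinitely many $L$, the upper one by systems of every order $n$, with $\bar\delta=n$.
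\end{theorem}

Case (ii) includes all systems with $U=\R^m$ and all nilpotent systems. There $\delta$ takes over the role that $n$ has in~\cite{WRMD} and $\deg\mu$ has in~\cite{Yu}. If the spectrum of $A$ lies in the closed left half-plane, then $\mu$ has non-negative coefficients and $\delta=\deg\mu$. In general $\delta$ is not bounded in terms of $n$: by Lemma~\ref{lem:poly}(i), it is at least half the period of the slowest oscillation. In case (iii), some nonzero mode can be driven only through one-sided inputs, and the horizon must then be paid for twice.

The lower bounds do not depend on an unfavorable initial state. For $L\ge2$, the trajectories constructed in their proofs start at rest.

\subsection{On the number of experiments}

When $N_L=\infty$, a carefully chosen experiment may still succeed. Call finitely many trajectories \emph{jointly informative} if the columns of their Hankel matrices together generate the cone $\B_L$.

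Choose vectors $c_1,\dots,c_h\in U$ representing the distinct extreme rays of the pointed cone $U/\lin U$. Call $c_i$ \emph{lasting} if $A^kBc_i\notin\lin R$ for all $k\ge0$. This does not depend on the representative, because $R^0\subseteq\lin R$. Let $\tau$ be the number of lasting vectors.

\begin{theorem}[Number of experiments]\label{thm:number}
Consider a minimal conically constrained system and let $L\ge\ell$. A jointly informative family exists if and only if $R$ is polyhedral. In that case the smallest such family has exactly $\max\{1,\tau\}$ members.
\end{theorem}

For a single non-negative input, polyhedrality of $R$ is analyzed in terms of eigenvalues in~\cite{BF}. For reachable positive systems it is automatic, and our results can be read off the impulse response.

\begin{corollary}[Positive systems]\label{cor:positive}
Consider a reachable positive system, not necessarily observable, with non-constant transfer function, and let $L\ge\ell$. Let $\tau$ be the number of indices $j$ such that $CA^kBe_j\neq0$ for infinitely many $k$.
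\begin{itemize}
\item[(i)] If $\tau=0$, then $N_L=L+\nu$, where $\nu\le n$ is the least integer with $CA^kB=0$ for all $k\ge\nu$.
\item[(ii)] If $\tau=1$, then informative trajectories exist, but $N_L=\infty$.
\item[(iii)] If $\tau\ge2$, then no trajectory is informative, and the smallest jointly informative family has $\tau$ members.
\end{itemize}
\end{corollary}

Together with Lemma~\ref{lem:windows}, this settles the suggestion made in~\cite{PDL}. For an observable and reachable positive system with $A$ nilpotent, a monomial submatrix of order $m(L+n)$ in $H_{L+n}(u_d)$ forces one of order $mL+n$ in $Z$. If $A$ is not nilpotent the implication fails, and increasing the depth does not restore it. Table~\ref{tab:summary} collects the main cases.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
System & Trajectories needed & Optimal order $N_L$\\
\midrule
$U=\R^m$, no positive pole & $1$ & $L+\delta$\\
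$U=\R^m$, some positive pole & $1$ & $\infty$\\
$U$ pointed, no positive pole, $A^n\neq0$ & $1$ & between $2L+1$ and $2(L+\bar\delta)+1$\\
Positive, $\tau=0$ & $1$ & $L+\nu$\\
Positive, $\tau\ge1$ & $\tau$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Conical Hankel representations of minimal systems.}
\label{tab:summary}
\end{table}

\subsection{Convex representations}

A representation by convex hulls is stated for positive affine systems in~\cite[Theorem~3]{PDL}. If $m\ge1$ and all non-negative inputs are allowed, however, then $\B_L$ is unbounded and cannot equal $\conv H$. We therefore consider bounded constraints:
\begin{equation}\label{eq:affine}
\sigma x=Ax+Bu+E,\qquad y=Cx+Du+F,\qquad u(t)\in U,\quad x(0)\in X .
\end{equation}
Here $U=\conv\{v_1,\dots,v_r\}$, the spectral radius of $A$ is less than one, and
\[
X=\Big\{\sum_{k\ge0}A^k(Bc_k+E):c_k\in U\Big\}
\]
is the minimal invariant set~\cite{KG}. It is compact and convex, and satisfies $X=AX+BU+E$.

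\begin{theorem}[Convex representations]\label{thm:convex}
Let $w_d$ be a trajectory of~\eqref{eq:affine} and let $\ell<L\le T$.
\begin{itemize}
\item[(i)] $\B_L=\conv H$ if and only if there are non-negative matrices $P_1,\dots,P_r$ with
\[
\one^\tr P_i=\one^\tr,\qquad H_-P_i=H_+,\qquad H_uP_i=v_i\one^\tr .
\]
\item[(ii)] Let $\inter U\neq\emptyset$, let $(A,B)$ be controllable, and let $(A,C)$ be observable. If $A$ is nilpotent, then $\conv H_{L+n}(u_d)=U^{L+n}$ implies $\B_L=\conv H$. Otherwise $\B_L\ne\conv H$ for every input, whenever $x_d(0)$ lies in the nonempty set $\inter X$.
\end{itemize}
\end{theorem}

\section{Data-driven modeling of a restocked population}\label{sec:example}

Consider a population of which one half survives each season and to which $u(t)\ge0$ individuals are added:
\[
\sigma x=\tfrac12x+u,\qquad y=x .
\]
The system is positive and reachable, with $n=\ell=\tau=1$. Let $L=2$ and $x_d(0)=0$.

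The input $u_d=(0,1,0,0)$ produces $y_d=(0,0,1,\frac12)$. With $V=1$, equation~\eqref{eq:LP} holds for
\[
H=\begin{bmatrix}0&1&0\\0&0&1\\1&0&0\\0&1&\frac12\end{bmatrix},\qquad
P=\begin{bmatrix}0&0&0\\1&0&0\\0&1&\frac12\end{bmatrix},\qquad
Q=\begin{bmatrix}1\\0\\0\end{bmatrix},
\]
so the trajectory is informative by Theorem~\ref{thm:test}.

The input $u_d=(1,1,0,0,1,0)$ is conically exciting of order $L+n=3$. It produces $y_d=(0,1,\frac32,\frac34,\frac38,\frac{19}{16})$. Every column of $H_-$ is non-negative and nonzero, so $H_-Q=0$ and $H_uQ=1$ have no common solution $Q\ge0$. This trajectory is not informative, although Corollary~\ref{cor:signed} still recovers $\B_2$ from it. With a second restocking channel, $\sigma x=\frac12x+u_1+u_2$, we have $\tau=2$ and no trajectory of any length is informative.

Theorem~\ref{thm:test} also covers the autonomous four-class Leslie model of~\cite{PDL}. That model is unobservable, so $M_L$ is not injective, as the proof in~\cite{PDL} requires. In our terms it has $\ell=3$ and the seed $\{e_1\}$. For $L=4$, the free response of $e_1$ is the first column of $H$, and a cyclic permutation $P$ solves~\eqref{eq:LP}.

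\section{Conclusion}\label{sec:conclusion}

For reachable systems, conical Hankel representations can be verified by a linear program in the input-output data. They can be guaranteed by conical excitation exactly when there is no positive real pole, which among positive systems leaves only finite impulse responses. All results concern exact data. Noisy data, constraints that couple inputs and states, and a formula for $N_L$ for each individual system in case (iii) of Theorem~\ref{thm:main} remain open.

\appendix
\section*{Appendix}

Two elementary facts are used throughout. If a sum of elements of a convex cone $K$ lies in $\lin K$, then so does each term. Every generating set of a pointed convex cone contains a nonzero vector on each of its extreme rays.

\begin{proof}[Proof of Lemma~\ref{lem:windows}]
The map $M_L$ is injective, so the first claim follows from~\eqref{eq:factor}. A non-negative matrix $Z$ generates $\R_+^{mL+n}$ if and only if it has a nonzero column on each coordinate axis, that is, a monomial submatrix of order $mL+n$. In that case
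$mL+n=\rank H\le\rank_+H\le mL+n$,
where the last inequality holds because $H=M_LZ$ is a non-negative factorization.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
(i) A nonzero real polynomial divides a nonzero polynomial with non-negative coefficients if and only if it has no positive root~\cite{KK}. Applied to $\mu$, this gives the first claim. The inequalities $\deg\mu\le\delta\le\bar\delta$ are clear. If $f$ attains $\delta$, then $f(s)(1+s+\dots+s^{\delta-1})$ has no vanishing coefficient between its lowest and highest terms, so $\bar\delta\le2\delta-1$. If $\lambda\ne0$ has argument $\theta$ and $\delta\theta<\pi$, then $1,\lambda,\dots,\lambda^\delta$ lie in an open half-plane bounded by a line through the origin. Hence $f(\lambda)\neq0$, and $\lambda$ is not an eigenvalue.

(ii) Exclude the proper subspaces $\ker(\mu/q)(A)$, where $q$ ranges over the irreducible factors of $\mu$. For any remaining $x$ and any polynomial $f$, the equation $f(A)x=0$ implies $f(A)=0$. Since $k<\delta$, it follows that $0\notin\conv\{x,\dots,A^kx\}$. Strict separation gives $\xi$.

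(iii) Let $\sum_{j=a}^{\bar\delta}f_jA^j=0$ with all $f_j>0$. This relation shows that the cone generated by $A^ax,\dots,A^{\bar\delta}x$ contains the negative of each generator, so it is a subspace. Multiplying the relation by $A$ shows that this subspace contains $A^{\bar\delta+1}x$. It is thus $A$-invariant, and contains $\pm A^kx$ for all $k\ge a$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
By Lemma~\ref{lem:poly}, $R_{\bar\delta+1}$ contains $\pm A^kBc$ for all $c\in U$ and $k\ge\bar\delta$. These vectors span $A^{\bar\delta}\R^n=\R^n$, so $R_{\bar\delta+1}=\R^n$. Fix $c^\circ\in\inter U$. From any initial state, the inputs with values in $c^\circ+U\subseteq\inter U$ reach a translate of $R_{\bar\delta+1}$ in $\bar\delta+1$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Since $L>\ell$, both $\ker\mathsf O_{L-1}$ and $\ker\mathsf O_L$ equal the unobservable subspace, which is $A$-invariant. This has two consequences. First, an element of $\im M_L$ is determined by its first $L-1$ samples and its last input. Second, since $\ker M_L=\{0\}\times\ker\mathsf O_L$, the formula
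\[
S\,M_L\big((u_0,\dots,u_{L-1}),x\big)=M_L\big((u_1,\dots,u_{L-1},0),\,Ax+Bu_0\big)
\]
defines a linear map $S$ on $\im M_L$. Put $Jc=M_L((0,\dots,0,c),0)$.

The first $L-1$ samples of $Sw$ are the last $L-1$ samples of $w$, and its last input is zero. The first $L-1$ samples of $Jc$ vanish, and its last input is $c$. By the first consequence, \eqref{eq:LP} is equivalent to
\begin{equation}\label{eq:intertwine}
HP=SH,\qquad HQ=JV .
\end{equation}
Hence \eqref{eq:LP} has a non-negative solution if and only if $\ccone H$ is $S$-invariant and contains $JU$.

For $j<L$, the trajectory $S^jJc$ has zero initial state and a single input $c$ at time $L-1-j$. Moreover, $S^{L+j}Jc=M_L(0,A^jBc)$ for $j\ge0$. Therefore
\begin{equation}\label{eq:orbit}
M_L(U^L\times R_k)=\sum_{j=0}^{L+k-1}S^jJU,\qquad S^kM_L(0,x)=M_L(0,A^kx).
\end{equation}
The cone $\B_L$ is $S$-invariant because $AX+BU\subseteq X$. By \eqref{eq:factor}, \eqref{eq:orbit}, and the definition of a seed, it is the smallest $S$-invariant convex cone containing $JU$ and $M_L(0,x)$ for all $x\in X_0$. Since $\ccone H\subseteq\B_L$, equality holds if and only if $\ccone H$ has these same properties.
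\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:signed}]
By~\eqref{eq:intertwine}, $HP^jQ=S^jJV$ for all $j$, so the formula follows from~\eqref{eq:orbit}.

For a reachable positive system, each $e_i$ spans an extreme ray of $R=\R^n_+$, so it is a positive multiple of some $A^kBe_j$. By~\cite{CLS}, if $A\in\R_+^{n\times n}$, $b\in\R_+^n$, and $A^kb$ is a positive multiple of $e_i$ for some $k$, then this already happens for some $k<n$. Thus $R=R_n$. Finally, $(A,B)$ is controllable, so full row rank of $H_{L+n}(u_d)$ implies full row rank of $Z$~\cite{WRMD}. Then $\im H=\im M_L$, and \eqref{eq:intertwine} is solvable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $K=\ccone Z$. We always have $K\subseteq U^L\times R$, and by Lemma~\ref{lem:windows} informativity means equality. By Lemma~\ref{lem:poly}(i), the first assertion of the theorem follows from (i)--(iii).

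The upper bounds use the following observation.
\begin{itemize}
\item[($*$)] If $u_d$ is conically exciting of order $N\ge L$, then for each $v\in U^N$ there is an initial state $x$ such that all windows of the trajectory with input $v$ and initial state $x$ lie in $K$.
\end{itemize}
Indeed, write $v=H_N(u_d)g$ with $g\ge0$ and take $x=\sum_tg_tx_d(t)$. The window at time $j\le N-L$ is then $\sum_tg_tz(t+j)$.

The lower bounds use \emph{pulses} of length $N$. These are the sequences in which one sample is a column of $V$ and all others vanish. The finitely many pulses generate $U^N$, so a $U$-valued input containing each of them as a segment is conically exciting of order $N$.

\medskip\noindent\emph{Step 1: $N_L\le2(L+\bar\delta)+1$.}
Assume $\bar\delta<\infty$, put $a=L+\bar\delta$, and let $u_d$ be conically exciting of order $2a+1$. Fix $c\in U$ and apply ($*$) to the sequence equal to $c$ at time $a$ and to zero elsewhere.

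The windows at times $j=0,\dots,\bar\delta$ are $(0,A^jx)$. By Lemma~\ref{lem:poly}(iii), $K$ contains $(0,-A^jx)$ for all $j\ge\bar\delta$. Adding this vector to the window at time $j$ cancels the contribution of the initial state. For $j=\bar\delta+1,\dots,a$, we obtain the windows with zero state and a single input $c$, in each of the $L$ positions. For $j=a+1,\dots,a+1+\bar\delta$, we obtain $(0,A^kBc)$ for $0\le k\le\bar\delta$. By Lemma~\ref{lem:poly}(iii) again, $(0,A^kBc)\in K$ for all $k$. As $c$ was arbitrary, $K=U^L\times R$.

\medskip\noindent\emph{Step 2: $N_L\le L+\delta$ if $\im A^n\subseteq R^0$.}
Assume $\delta<\infty$, let $f(s)=\sum_{j=0}^\delta f_js^j$ attain $\delta$, and let $u_d$ be conically exciting of order $L+\delta$. For $v\in U^{L+\delta}$, put $\Phi(v)=\sum_jf_jz_j$, where $z_0,\dots,z_\delta$ are the windows of a trajectory with input $v$. Since $f(A)=0$, this vector does not depend on the initial state. Hence $\Phi(v)\in K$ by ($*$).

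We first show that $\{0\}\times R^0\subseteq K$. Let $\bar x\in R^0$. Choose $u:\Z\to\lin U$, supported on finitely many negative times, whose state $x_u$ starts at rest and satisfies $x_u(0)=\bar x$. Since $f_\delta\neq0$, the equation $f(\sigma)v=u$ can be solved recursively for a sequence $v:\Z\to\lin U$ that vanishes in the far past. Let $x_v$ be its state from rest. Linearity and time invariance give $f(\sigma)x_v=x_u$. Thus $\Phi(v|_{[0,L+\delta-1]})=(0,\bar x)$, as claimed.

Now let $(\bar u,\bar x)\in U^L\times R$, and write $\bar x=\sum_jA^jBc_j$ with $c_j\in U$, finitely many of them nonzero. Apply ($*$) to $(c_{\delta-1},\dots,c_0,\bar u)$. The window at time $\delta$ lies in $K$ and differs from $(\bar u,\bar x)$ by an element of $\{0\}\times\im A^\delta$. Since $\delta\ge\deg\mu$, we have $\im A^\delta=\im A^n\subseteq R^0$. Hence $(\bar u,\bar x)\in K$.

\medskip
In Steps 3 and 4 we fix an integer $k$ with $0\le k<\delta$, put $N=L+k$, and construct a non-informative trajectory that is conically exciting of order $N$. This proves (i), including the case $\delta=\infty$.

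\medskip\noindent\emph{Step 3: the case $U=\R^m$.}
Regard $\zeta(t)=(x(t),u(t),\dots,u(t+L-2))$ as a state and $u(t+L-1)$ as an input; for $L=1$, $\zeta=x$. The resulting pair $(\hat A,\hat B)$ is controllable, since one can first steer $x$ and then apply any $L-1$ inputs. By pole placement, there is $G$ such that $\hat A+\hat BG$ has no eigenvalue in $[0,\infty)$. With $\omega(t)=u(t+L-1)-G\zeta(t)$, we have
\begin{equation}\label{eq:closed}
\sigma\zeta=(\hat A+\hat BG)\zeta+\hat B\omega .
\end{equation}
The first component of $\omega(t)$ is a nonzero linear function of the window at time $t$, say $\psi(\bar u,x)=\eta^\tr\bar u+\xi^\tr x$. The condition on $G$ is open, and $-\xi^\tr$ is part of the first row of $G$. After perturbing $G$, Lemma~\ref{lem:poly}(ii) applied to $A^\tr$ therefore gives $x^*$ with $\xi^\tr A^jx^*>0$ for $0\le j\le k$.

Run each pulse of length $N$ from the initial state $\lambda x^*$. For large $\lambda$, the function $\psi$ is positive on all its $k+1$ windows. Each pulse thus yields a path of~\eqref{eq:closed} with $k+1$ transitions and with inputs in the half-space $\{\omega_1\ge0\}$. By Lemma~\ref{lem:steer}, applied to~\eqref{eq:closed} and this half-space, these paths can be joined into one path that starts at $\zeta=0$ and satisfies $\omega_1\ge0$ throughout.

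This path defines a trajectory of~\eqref{eq:sys} with one window per transition. Its input contains every pulse, but $K\subseteq\{\psi\ge0\}\neq\R^{mL+n}=U^L\times R$.

\medskip\noindent\emph{Step 4: the case $U\neq\R^m$.}
Let $\phi$ be a nonzero linear function that is non-negative on $U$, and hence positive on $\inter U$. By controllability, the vectors
\[
x^*=\sum_{i=0}^{n}A^{n-i}B\gamma_i,\qquad\gamma=(\gamma_0,\dots,\gamma_n)\in(\inter U)^{n+1},
\]
form a nonempty open set. By Lemma~\ref{lem:poly}(ii), we can fix $\gamma$ and $\xi$ with $\xi^\tr A^jx^*>0$ for $0\le j\le k$.

Let $v^1,\dots,v^M$ be the pulses of length $N$, and apply the input
\[
u_d=(\lambda_1\gamma,\ v^1,\ \lambda_2\gamma,\ v^2,\ \dots,\ \lambda_M\gamma,\ v^M).
\]
We call the segments $\lambda_i\gamma$ \emph{links}. Take $x_d(0)=0$ if $L\ge2$, and $x_d(0)=x^*\in R\setminus\{0\}$ if $L=1$. The state at offset $j$ in $v^i$ is $\lambda_iA^jx^*$ plus a vector independent of $\lambda_i,\dots,\lambda_M$. Choosing $\lambda_1,\lambda_2,\dots>0$ successively large enough, we ensure that $\xi^\tr x_d(t)>0$ for every window lying inside a pulse. Every other window contains a sample of a link. For large $\beta$, the function $\xi^\tr x+\beta\sum_j\phi(\bar u_j)$ is therefore positive on all windows $(\bar u,x)$. Hence $K$ is pointed.

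Suppose that $K=U^L\times R$. Then $U$ and $R$ are pointed. Let $c$ span an extreme ray of $U$. The vector $((c,0,\dots,0),0)$ spans an extreme ray of $K$, so it is a positive multiple of a window $z(t)$. Since $x_d(t)=0$, this window does not lie inside a pulse, so it contains a sample of a link. Such samples are nonzero, so this sample is $u_d(t)$. Thus $c$ is both interior and extreme, which forces $m=1$.

For $m=1$ and $j<\delta$ we have $A^jB\ne0$, since otherwise controllability would give $A^j=0$ and $\delta\le j$. The state $x_d(t)=0$ is the sum of $A^tx_d(0)$ and the vectors $A^jBu_d(t-1-j)$, $0\le j<t$. All of these lie in the pointed cone $R$, so all of them vanish. Hence
\begin{equation}\label{eq:quiet}
u_d(t-1-j)=0\qquad\text{for }0\le j<\min\{\delta,t\}.
\end{equation}
If $L\ge2$, then $u_d(t+1)=0$, so $u_d(t)$ is the last sample of its link. Links have length at least two, so $u_d(t-1)\neq0$, contradicting~\eqref{eq:quiet}. If $L=1$, then $t>0$ because $x_d(0)\neq0$. By~\eqref{eq:quiet}, $u_d(t)$ is the first sample of a link that follows a pulse. That pulse is nonzero and has length $N\le\delta$, again contradicting~\eqref{eq:quiet}.

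Steps 3 and 4 prove (i), and together with Step 2 they prove (ii).

\medskip\noindent\emph{Step 5: $N_L\ge2L+1$ if $\im A^n\not\subseteq R^0$.}
By (i), we may assume $\delta<\infty$. The $A$-invariant subspace $W=\ker A^n+R^0$ is proper, since $W=\R^n$ would give $\im A^n=A^nR^0\subseteq R^0$. The pair $(\tilde A,\tilde B)$ induced on $\R^n/W$ is controllable, and $\tilde B\lin U=\{0\}$. The map $\tilde A$ has no positive eigenvalue, and it is invertible because $W\supseteq\ker A^n$. Moreover $U\neq\R^m$, since $R^0\ne\R^n$, so $\inter U$ does not meet $\lin U$.

Call a window \emph{idle} if all its inputs lie in $\lin U$. Consider a pulse of length $2L$ with nonzero sample $c$ at time $a$. If $a\ge L$, start it from the quotient state $\tilde x(0)=0$. If $a<L$, choose $\tilde x(0)$ so that $\tilde x(a+1)=0$. We claim that every idle window of the pulse has quotient state zero. If $c\in\lin U$, then $\tilde x$ vanishes identically. If $c\notin\lin U$, an idle window avoids time $a$, so it precedes $a$ when $a\ge L$ and follows $a$ when $a<L$. This proves the claim.

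Starting at rest, use Lemma~\ref{lem:steer} to join all pulses, with these initial quotient states, by inputs in $\inter U$. The resulting input is conically exciting of order $2L$. Each idle window lies inside a pulse, so its state belongs to $W$. A conical combination of windows with zero input part involves only idle windows. Thus $(0,x)\in K$ implies $x\in W$. Since $R$ spans $\R^n$, we get $K\neq U^L\times R$. With Step 1, this proves (iii).

\medskip\noindent\emph{Step 6: both bounds in (iii) are attained.}
In both examples we take $C=I$ and $D=0$.

Let $A=-1$, $B=[\,1\ \ {-1}\,]$, $U=\R_+^2$, and let $L$ be even. Suppose that $u_d$ is conically exciting of order $2L+1$, and apply ($*$) to the pulse with $e_i$ at time $L$. Its first and last windows are $(0,x)$ and $(0,-x+Be_i)$. Adding them gives $(0,1)\in K$ for $i=1$ and $(0,-1)\in K$ for $i=2$. Since $K$ projects onto $U^L$, we obtain $K=U^L\times\R$. Hence $N_L=2L+1$.

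Next let $U=\R_+$, and let $(A,B)$ be controllable with characteristic polynomial $1+s+\dots+s^n$. Then $\delta=\bar\delta=n$. Assume $L\not\equiv1\pmod{n+1}$. The sequences $g(t)=\xi^\tr A^{t-1}B$, $t\in\Z$, are exactly the sequences of period $n+1$ that sum to zero over a period. Choose $\xi$ so that $g(t)=-1$ for $t\equiv0$, $g(t)=1$ for $t\equiv1-L$, and $g(t)=0$ otherwise.

Consider a pulse of length $2(L+n)$. Index it so that its unit sample is at time $0$, with $a$ zeros before it and $b$ zeros after it. Its zero-input windows start at the times in $[-a,-L]\cup[1,b-L+1]$. Since $a+b=2(L+n)-1$, one of the following holds.
\begin{itemize}
\item $b\le L+n-1$. Start at rest. Then $x(t)=0$ for $t\le0$, and $\xi^\tr x(t)=g(t)\ge0$ for $1\le t\le n$.
\item $a\le L+n-1$. Choose the initial state so that $x(1)=0$. Then $x(t)=0$ for $t\ge1$, and $\xi^\tr x(t)=-g(t)\ge0$ for $1-L-n\le t\le-L$.
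\end{itemize}
Join all pulses by strictly positive inputs, using Lemma~\ref{lem:steer}. Every zero-input window of the resulting trajectory satisfies $\xi^\tr x\ge0$, whereas $R=\R^n$ and $\xi\neq0$. The trajectory is not informative, so $N_L=2(L+n)+1$ by Step~1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:number}]
As in Lemma~\ref{lem:windows}, a family is jointly informative if and only if its windows generate $U^L\times R$.

(Necessity.) If such a family exists, then $R$ is finitely generated. Modulo its lineality space, $U^L\times R$ is a product of pointed cones, in which $((c_i,0,\dots,0),0)$ spans an extreme ray. For each $i$, some trajectory of the family therefore has a time $t$ with
\begin{equation}\label{eq:witness}
u_d(t)\in\lambda c_i+\lin U\ \text{ for some }\lambda>0,\qquad x_d(t)\in\lin R .
\end{equation}
Let $c_i$ be lasting and let $t'>t$. The state $x_d(t')$ is the sum of $A^{t'-t-1}Bu_d(t)\in R\setminus\lin R$ and another element of $R$. Hence $x_d(t')\notin\lin R$. One trajectory can thus satisfy~\eqref{eq:witness} for at most one lasting vector, and the family has at least $\max\{1,\tau\}$ members.

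(Sufficiency.) If $R$ is polyhedral, then $R=R_\kappa$ for some $\kappa$. The cone $U$ is generated by $c_1,\dots,c_h$ together with a basis of $\lin U$ and its negative. For each such generator $c$, apply from rest $L-1$ zeros, then $c$, then $L+\kappa-1$ zeros. The windows of this block are those with zero state and a single input $c$, in each position, and the vectors $(0,A^jBc)$ with $j<\kappa$. Taken over all $c$, they generate $U^L\times R$.

If $c$ is not one of the lasting vectors, further zero inputs bring the state to some $x\in\lin R$. This subspace is $A$-invariant, so $-A^\kappa x\in R_\kappa$, and the system can be returned to rest in $\kappa$ steps. All these blocks can therefore be placed in one trajectory, followed by one lasting block if $\tau\ge1$. Each remaining lasting block is run as a separate trajectory.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:positive}]
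Factor out the unobservable subspace. This gives a minimal system with the same behavior, the same lag, and the same non-negative matrices $CA^kB$; we keep the notation $(A,B,C)$ for it. Its reachable cone $R$ is a linear image of the orthant, so it is polyhedral. It is also pointed, because the injective map $\mathsf O_\ell$ sends it into an orthant. Thus $e_j$ is lasting if and only if $A^kBe_j\neq0$ for all $k$. By observability, this means that $CA^kBe_j\neq0$ for infinitely many $k$. The two definitions of $\tau$ therefore agree, and Theorem~\ref{thm:number} gives the claims on the number of trajectories.

Suppose that a nonzero polynomial $f$ with non-negative coefficients annihilates $A$. For every $k\ge0$, the sum $\sum_jf_jCA^{j+k}B$ vanishes and has non-negative terms, so $CA^{\deg f+k}B=0$. Hence $\delta<\infty$ implies $\tau=0$ and $\nu\le\delta$. Conversely, if $\tau=0$, then $A^\nu=0$ by minimality, so $\delta=\nu\le n$. Theorem~\ref{thm:main}(i) and (ii) give the claims on $N_L$.
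\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
(i) Consider the affine space of length-$L$ trajectories of the equations in~\eqref{eq:affine}, without constraints. As in the proof of Theorem~\ref{thm:test}, each of its elements is determined by its first $L-1$ samples and its last input. Let $S_cw$ be obtained from $w$ by dropping the first sample and continuing with the input $c$. This is well defined and affine in $(w,c)$. The equations in (i) have non-negative solutions if and only if $\conv H$ is invariant under every $S_{v_i}$, or equivalently under every $S_c$ with $c\in U$. The set $\B_L$ has this invariance, which proves necessity.

Conversely, assume invariance. Take an element of $\B_L$ with input $\bar u$ and initial state $\bar x=\sum_{j\ge0}A^j(Bc_j+E)$. Starting from the first column of $H$, append the inputs $c_{k-1},\dots,c_0$ and then $\bar u$. We obtain an element of $\conv H$ with input $\bar u$ and initial state
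\[
A^kx'+\sum_{j<k}A^j(Bc_j+E),
\]
where $x'$ does not depend on $k$. These states converge to $\bar x$, and $\conv H$ is closed. Hence $\B_L\subseteq\conv H$. The reverse inclusion holds because $\B_L$ is convex.

(ii) Let $A^n=0$, and take $\bar u$ and $\bar x$ as above. By hypothesis, some convex combination of the data segments of length $L+n$ has input $(c_{n-1},\dots,c_0,\bar u)$. Its state at time $n$ is $\bar x$, and its last $L$ samples form an element of $\conv H$. Hence $\B_L=\conv H$.

Now let $A^n\ne0$. The set $X$ has nonempty interior by controllability. Let $\tilde X$ be its image in the nonzero space $\R^n/\ker A^n$. For each $c\in U$, the state update induces an invertible affine map of this space that sends $\tilde X$ into itself, and hence $\inter\tilde X$ into itself. If $x_d(0)\in\inter X$, all data states and their convex combinations therefore project into $\inter\tilde X$. This set differs from the compact set $\tilde X$, so the data states do not have convex hull $X$. By observability, $\conv H\neq\B_L$.
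\end{proof}

\end{document}
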